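# A Tight Runtime–Approximation Tradeoff for Multiway Maximum-Weight Matching under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—The MIXER algorithm of Lusk, Fathian, and How fuses observations from $n$ views by treating their pairwise affinities as an instance of multiway maximum-weight matching. Its guarantee concerns feasibility, and its near-optimality is empirical. We determine, up to constant factors, how strong a worst-case guarantee on the matching weight can be. For fixed $n\ge t$, with $t$ above an absolute constant, we give a deterministic algorithm with approximation ratio $O(n/t+\log n)$ and runtime $O(L^t)$ on inputs of length $L$. Under the Gap Exponential Time Hypothesis (Gap-ETH), this ratio is optimal. The main lower bound needs only $\mathrm P\ne\mathrm{NP}$: for every large fixed $n$, polynomial-time algorithms have ratio $\Omega(\log n)$, even when every pairwise affinity matrix is a partial permutation. The same construction shows that welfare in symmetric additively separable hedonic games with valuations $\pm1$ is NP-hard to approximate within any constant, which answers a question of Bullinger et al.

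**Index Terms**—Multiway matching; data association; hardness of approximation.

## I. Introduction

A system that observes a scene several times must decide which of its detections show the same object. With two views, this is a maximum-weight matching (MWM) problem and can be solved exactly. With more views, the decisions must also be transitive, and they can no longer be made one pair of views at a time.

Lusk, Fathian, and How [1] fit a consistent association matrix directly to affinities in $[0,1]$ (*early fusion*), instead of first rounding the affinities to pairwise matchings (*late fusion*). They observe that this gives a multiway version of MWM. Fusing a pair is rewarded if its affinity is above $1/2$ and penalized if it is below. Their algorithm, MIXER, costs cubic time per iteration, and its main theorem states that local minima of its relaxation are feasible when the penalty weight is large. Its solutions are also nearly optimal in experiments. We ask how much of the optimal weight this algorithm, or any replacement for it, could be *guaranteed* to collect.

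A single matching on all the observations collects an $\Omega(1/n)$ fraction, where $n$ is the number of views. At the other extreme, a fixed $n$ allows every possible cluster to be listed in polynomial time, with an exponent proportional to $n$. We describe the whole range between these two methods. If the runtime exponent is $t\le n$, then under Gap-ETH the best approximation ratio is
$$\Theta\left(\frac nt+\log n\right).$$
The first term is the cost of finding good clusters. The second is the cost of making them disjoint. It arises because removing a contested observation from a cluster can upset the balance between its positive and negative weights.

The direct way to obtain exponent $O(t)$ is to allow only clusters of size at most $t$ and then resolve their conflicts. This multiplies the two losses, giving $(n/t)\log t$. Our algorithm makes them add. Our contributions are:

- A proof that ratio $c\log n$ is NP-hard for some $c>0$ and every large fixed $n$, already for late fusion.
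- A deterministic algorithm with ratio $70\kappa$ and runtime $n^{O(n)}L^{O(n/\kappa)}$, for $n\ge4$ and any integer $\kappa\in[\ln n,n]$.
- The resulting tight tradeoff under Gap-ETH. Its $\Omega(n/t)$ term follows from known reductions.
- A computational separation under Gap-ETH. With a sufficiently large exponent that does not grow with $n$, the best ratio is $\Theta(\log n)$ for late fusion and $\Theta(n)$ for early fusion.

These are worst-case, asymptotic statements about matching weight. We have not optimized the constants, and those in the logarithmic lower bound are far too weak to matter at practical values of $n$.

### A. Related Work

**Multiway association.** Spectral [2] and convex [3] relaxations have been analyzed under random noise, and sharp statistical thresholds are now known for Gaussian multi-view models [4]. These results assume a planted solution. We allow arbitrary affinities.

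**Partitioning with signed weights.** Without views, multiway MWM is clique partitioning [5], or welfare maximization in a symmetric additively separable hedonic game. With $m$ elements, ratio $m^{1-\varepsilon}$ is NP-hard [6], even for weights in $\{-1,0,1\}$ [7], and a matching gives ratio $m$ [8]. These hardness proofs need clusters whose size grows with the input, so they do not apply to a fixed number of views. Bullinger et al. [7, Sec. 4.1] leave open whether symmetric weights $\pm1$ admit a constant ratio. They also derive ratio $O(\log m)$ from [13] when the sum of all weights is nonnegative, which we do not assume.

**Bounded clusters.** Levinger et al. [9] approximate welfare for coalitions of bounded size with friendship utilities. For signed weights and fixed $n$, one can list all clusters and apply weighted set packing [10], [11]. Like a matching, this gives a ratio linear in $n$, and general set packing is NP-hard to approximate within $\Omega(n/\log n)$ [12]. For multiway MWM with fixed $n$, we know of no published ratio $o(n)$ and no published NP-hardness factor that grows with $n$.

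**Techniques.** Our relaxation modifies the cluster linear program (LP), used for correlation clustering in [14]. Our rounding is a form of contention resolution [15]. Charging small rounding errors to a matching is an idea of Charikar and Wirth [13]. The logarithmic lower bound composes Label Cover with a variant of Feige's partition systems [16]. It removes weights using pseudorandom blocks, in the spirit of [17], [18]. The $\Omega(n/t)$ bound applies the reduction of [7, Thm. 4.1], credited there to A. Ghosh, to the clique lower bound of [19].

## II. Problem Formulation

A set $V$ of $m$ observations is partitioned into $n$ views, some of which may be empty. The input is a symmetric rational matrix $S\in[0,1]^{m\times m}$ with unit diagonal. We write $L$ for the input length. We call $S$ a *late-fusion input* if it is binary and each observation has affinity $1$ with at most one observation in each view. Equivalently, all its pairwise blocks are partial permutation matrices.

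**Constraints.** A subset of $V$ is *admissible* if it contains at most one observation from each view. A *fusion* is a partition $\mathcal P$ of $V$ into admissible clusters. The membership matrices $U\in\{0,1\}^{m\times m}$ of fusions are exactly the feasible points of [1].

**Optimization problem.** Define the weights and the *gain* by
$$w_{ab}=2S_{ab}-1,\qquad w(C)=\sum_{\{a,b\}\subseteq C}w_{ab},\qquad w(\mathcal P)=\sum_{C\in\mathcal P}w(C),$$
where pairs always consist of distinct observations. Fusing $a$ and $b$ changes two squared residuals from $S_{ab}^2$ to $(1-S_{ab})^2$. The objective of [1] therefore satisfies
$$\|UU^\top-S\|_F^2=\|I-S\|_F^2-2w(\mathcal P).\tag{1}$$
*Multiway MWM* is the problem of finding a fusion of maximum gain, denoted $\mathrm{OPT}$.

**Performance measures.** Algorithms are deterministic. An algorithm has *ratio* $\rho\ge1$ if it always returns a fusion of gain at least $\mathrm{OPT}/\rho$. By (1), it then achieves a $1/\rho$ fraction of the best possible improvement over fusing nothing. We make no claim about ratios of the Frobenius objective itself. An algorithm for $n$ views has *exponent* $t$ if it runs in time $O(L^t)$, where the hidden constant may depend on $n$ and $t$.

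**Remark 1 (Local minima).** Local optimality in MIXER's relaxation does not by itself give any ratio. The relaxation minimizes
$$\langle UU^\top,\mathbf 1-2S\rangle+d\,\langle U^\top U,\mathbf 1-I\rangle+d\,\langle UU^\top,P_d\rangle$$
over row-stochastic $U$, where $P_d$ is symmetric, nonnegative and zero on the diagonal. At $U=I$, the gradient has diagonal entries $-2$ and off-diagonal entries at least $2d-2$. So for every $S$ and every $d>0$, fusing nothing is a strict local minimum.

Our main result is the following.

**Theorem 1.** *There are constants $c_1,c_2,t_0>0$ such that, for all integers $n\ge t\ge t_0$:*

1. *Multiway MWM on $n$ views has an algorithm with exponent $t$ and ratio $c_1(n/t+\log n)$.*
2. *Under Gap-ETH, it has no algorithm with exponent $t$ and ratio $c_2(n/t+\log n)$.*

*Proof.* See Appendix C, which also states Gap-ETH. ∎

## III. Relaxation and Algorithm

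Fix $n\ge4$ and an integer $\kappa$ with $\ln n\le\kappa\le n$. The relaxation represents a cluster thinned by a factor $\kappa$. Some members are listed in full and used fractionally. The others are represented by a small sample.

**Relaxed formulation.** A *template* is a pair $\tau=(B,T)$ of disjoint sets whose union is nonempty and admissible. Its demand on an observation $a$ is
$$p_{\tau a}=\begin{cases}1/\kappa,&a\in B,\\ 1,&a\in T,\\ 0,&\text{otherwise.}\end{cases}$$
A *packing* is a vector $z\ge0$, indexed by templates, such that $\sum_\tau z_\tau p_{\tau a}\le1$ for every $a$. Put
$$x_{ab}(z)=\sum_\tau z_\tau p_{\tau a}p_{\tau b},\qquad \operatorname{val}(z)=\sum_{\{a,b\}}w_{ab}x_{ab}(z),\qquad \eta_{ab}(z)=\sum_{\tau:\,a,b\in T}z_\tau .$$
Since a template has at most $n$ members, every packing satisfies
$$\eta_{ab}\le x_{ab}\le1,\qquad\sum_{b\ne a}x_{ab}\le n.\tag{2}$$

Because weights have both signs, rounding must fuse every pair with probability almost exactly proportional to $x_{ab}$. The fractional demands cause little trouble, since their total concentrates when $\kappa\ge\ln n$. The difficulty comes from pairs with large $\eta_{ab}$, whose conflicts are correlated. We record these pairs in a graph $H$ on $V$.

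Call $(B,T)$ an *$H$-template* if

- the induced graph $H[B]$ has at most $n/\kappa$ components, and
- $T$ is independent in $H$, with $|T|\le3n/\kappa$.

Thus a recorded pair never appears in a sample $T$ again. The same edges make large sets $B$ cheap to enumerate, provided that $H$ has small degree. We show that $H$-templates support a good packing for *every* $H$.

**Algorithm 1**

1. Let $H$ be the graph on $V$ with no edges.
2. For $s=1,\dots,4n$:
   - Solve the LP for a packing $z^s$ of maximum value supported on $H$-templates.
   - Add to $H$ every pair with $\eta_{ab}(z^s)>1/(4n)$.
3. Round $z=\frac1{4n}\sum_s z^s$ to a fusion $\mathcal P$, as in Lemma 4.
4. Return the better of $\mathcal P$ and a maximum-weight matching of admissible pairs.

**Theorem 2.** *For $n\ge4$ and every integer $\kappa\in[\ln n,n]$, Algorithm 1 has ratio $70\kappa$ and runtime $n^{O(n)}L^{O(n/\kappa)}$. On late-fusion inputs, ratio $68\lceil\ln n\rceil$ is attainable in time $n^{O(n)}L^{O(1)}$.*

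*Proof.* See Appendix A. ∎

## IV. Lower Bounds

### A. Making Clusters Disjoint

No increase in the exponent removes the logarithm from Theorem 2.

**Theorem 3.** *There is $c>0$ such that, for every sufficiently large fixed $n$, multiway MWM on $n$ views is NP-hard to approximate within $c\log n$, even on late-fusion inputs.*

*Proof.* See Appendix B. ∎

The proof has three steps. We first show that maximizing $\|y\|_2^2$ under sparse packing constraints is hard. We then attach a candidate cluster to each coordinate $y_i$. Its weights force it to use all its resources in nearly equal proportions, and its gain is quadratic in that proportion. Finally, we realize these weights by binary affinities.

The analysis of the negative instances never uses admissibility. It therefore also answers the question in [7].

**Corollary 1.** *Welfare maximization in symmetric additively separable hedonic games with valuations in $\{-1,1\}$ is NP-hard to approximate within any constant.*

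### B. Finding Clusters

**Proposition 1.** *Under Gap-ETH, there is $c>0$ such that, for all integers $n\ge2$ and $t\ge1$, every algorithm for $n$ views with exponent $t$ has ratio greater than $cn/t$. This holds even for affinities in $\{0,\frac12,1\}$.*

*Proof.* See Appendix C. ∎

This applies to any deterministic version of MIXER whose iteration count and precision are bounded by a polynomial of degree independent of $n$. Under Gap-ETH, such a method improves on the $O(n)$ worst-case ratio of a single matching by at most a constant factor.

## V. Conclusion

Under Gap-ETH, the best ratio for multiway MWM on $n$ views with exponent $t\in[t_0,n]$ is $\Theta(n/t+\log n)$. Raising the exponent helps until it reaches about $n/\log n$. Beyond that point, it helps by at most a constant factor unless $\mathrm P=\mathrm{NP}$. Late-fusion inputs have the same logarithmic barrier but reach it with a constant exponent. Any proof of the near-optimality observed in [1] must therefore use properties of the data. The sharp constants remain open, as does the need for the factor $n^{O(n)}$ in Theorem 2.

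## References

[1] P. C. Lusk, K. Fathian, and J. P. How, "MIXER: Multiattribute, multiway fusion of uncertain pairwise affinities," *IEEE Robot. Autom. Lett.*, 2023. arXiv:2210.08360.

[2] D. Pachauri, R. Kondor, and V. Singh, "Solving the multi-way matching problem by permutation synchronization," *NeurIPS*, 2013.

[3] Y. Chen, L. Guibas, and Q. Huang, "Near-optimal joint object matching via convex relaxation," *ICML*, 2014.

[4] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

[5] M. Grötschel and Y. Wakabayashi, "A cutting plane algorithm for a clustering problem," *Math. Program.*, 1989.

[6] M. Flammini, B. Kodric, and G. Varricchio, "Strategyproof mechanisms for friends and enemies games," *Artif. Intell.*, 2022.

[7] M. Bullinger, V. Chatziafratis, A. Methuku, P. Shahkar, and J. A. Zeng, "Welfare approximation in additively separable hedonic games," arXiv:2503.06017.

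[8] M. Bullinger and R. Romen, "Online coalition formation under random arrival or coalition dissolution," *ESA*, 2023.

[9] C. Levinger, N. Hazon, S. Simola, and A. Azaria, "Coalition formation with bounded coalition size," *AAMAS*, 2024.

[10] P. Berman, "A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs," *SWAT*, 2000.

[11] "Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection," arXiv:2612.07662.

[12] E. Hazan, S. Safra, and O. Schwartz, "On the complexity of approximating $k$-dimensional matching," *APPROX*, 2003.

[13] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," *FOCS*, 2004.

[14] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl, "Understanding the cluster LP for correlation clustering," *STOC*, 2024.

[15] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

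[16] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.

[17] N. Ailon and N. Alon, "Hardness of fully dense problems," *Inf. Comput.*, 2007.

[18] J. Tan, "A note on the inapproximability of correlation clustering," arXiv:0704.2092.

[19] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan, "From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more," *FOCS*, 2017. arXiv:1708.04218.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

## Appendix A: Analysis of the Algorithm

Let $\mu\ge0$ be the maximum weight of a matching of admissible pairs, and write $w^+=\max(w,0)$. We charge all error terms to $\mu$ through a standard estimate.

**Lemma 1.** *If $x\ge0$ is supported on admissible pairs and $\sum_bx_{ab}\le\theta$ for every $a$, then $\sum_{\{a,b\}}w^+_{ab}x_{ab}\le2\theta\mu$.*

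*Proof.* Fix a maximum-weight matching. Let $y_a\ge0$ be the weight of its edge at $a$, or $0$ if there is none. Every admissible pair satisfies $w^+_{ab}\le y_a+y_b$, since otherwise exchanging it for the edges at $a$ and $b$ would improve the matching. The sum is therefore at most $\theta\sum_ay_a=2\theta\mu$. ∎

**Lemma 2.** *For every graph $H$ on $V$, some packing supported on $H$-templates has value at least $\mathrm{OPT}/\kappa-2\mu$.*

*Proof.* For each cluster $C$ of an optimal fusion, we construct a random template. Let $B$ be the union of the components of $H[C]$ with more than $\kappa$ vertices. There are at most $n/\kappa$ of these.

Make each remaining component a *bin*. While two bins both have size at most $\kappa/2$, merge them. In the end all bins have size at most $\kappa$, and there are at most $2n/\kappa+1\le3n/\kappa$ bins. Independently from each bin, select at most one vertex, each vertex having probability $1/\kappa$. Let $T$ be the set selected. No edge of $H$ joins two bins, so $\tau=(B,T)$ is an $H$-template unless it is empty.

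Every $a\in C$ has $\mathbb E\,p_{\tau a}=1/\kappa$. For a pair in $C$, the expectation $\mathbb E[p_{\tau a}p_{\tau b}]$ is $0$ if $a$ and $b$ share a bin, and $1/\kappa^2$ otherwise. Give each nonempty outcome $\tau$ the weight $z_\tau=\kappa\Pr[\tau]$. Doing this for all clusters gives a packing of value
$$\frac1\kappa\Big(\mathrm{OPT}-\sum_{\{a,b\}\text{ in one bin}}w_{ab}\Big).$$
By Lemma 1, the subtracted sum is at most $2\kappa\mu$. ∎

Next we show that averaging over the rounds removes the correlations.

**Lemma 3.** *The packing $z$ in Algorithm 1 is computed in time $n^{O(n)}L^{O(n/\kappa)}$. It satisfies $\operatorname{val}(z)\ge\max\{0,\mathrm{OPT}/\kappa-2\mu\}$, and $\eta_{ab}(z)\le1/(2n)$ for every pair.*

*Proof.* Each $z^s$ satisfies the value bound, by Lemma 2 and because zero is a packing. Hence so does their average.

Once a pair enters $H$, its value $\eta_{ab}$ is zero in all later rounds. So $\eta_{ab}(z^s)$ exceeds $1/(4n)$ in at most one round, and in that round it is at most $1$. Its sum over the $4n$ rounds is at most $2$, as required.

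By (2), one round raises each degree of $H$ by at most $4n^2$. Degrees therefore never exceed $16n^3$. To enumerate the sets $B$, choose at most $n/\kappa$ roots, and then repeatedly add a neighbor of a vertex already chosen. This gives at most $(m+1)^{n/\kappa}(16n^4+1)^n$ candidates. There are at most $(m+1)^{3n/\kappa}$ candidates for $T$. Each LP can thus be written down and solved within the stated time. ∎

**Lemma 4.** *Given a packing $z$ with $\operatorname{val}(z)\ge0$ and all $\eta_{ab}(z)\le1/(2n)$, one can find a fusion $\mathcal P$ with*
$$64\,w(\mathcal P)\ge\operatorname{val}(z)-4\mu,$$
*deterministically, in time polynomial in $n$, $L$ and the length of $z$.*

*Proof.* Every $z_\tau$ is at most $\kappa$. Replace each template in the support by $2\kappa$ copies of equal weight. Copy $i$ has sets $(B_i,T_i)$, demands $p_{ia}$ and weight $q_i\le1/2$. For each $a$,
$$\sum_{i:\,a\in B_i}q_i\le\kappa,\qquad\sum_{i:\,a\in T_i}q_i\le1.\tag{3}$$

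*Rounding.* Draw independent Bernoulli variables $\xi_i$ with means $q_i$, and call copy $i$ *active* if $\xi_i=1$. Define
$$\psi_{ia}=\begin{cases}\mathbb 1\Big[\sum_{j\ne i:\,a\in B_j}\xi_j<4\kappa\Big],&a\in B_i,\\[2mm] \displaystyle\prod_{j\ne i:\,a\in T_j}\frac{1-\xi_j}{1-q_j},&a\in T_i.\end{cases}$$
In the second case $\mathbb E\psi_{ia}=1$. Also $\psi_{ia}\le4$, by (3) and the inequality $1-q\ge4^{-q}$ on $[0,1/2]$.

Given $\xi$, each observation $a$ independently joins at most one copy containing it. It chooses copy $i$ with probability $\xi_ip_{ia}\psi_{ia}/8$. These probabilities sum to at most $1$. Indeed, among copies with $a\in B_i$, at most $4\kappa$ probabilities are nonzero, and each equals $1/(8\kappa)$. Among copies with $a\in T_i$, at most one is nonzero, and it is at most $1/2$.

The observations that join a copy form an admissible cluster. All others remain singletons. Since $\psi_{ia}$ and $\psi_{ib}$ do not involve $\xi_i$,
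$$\Pr[a,b\text{ are fused}]=\frac1{64}\sum_{i:\,a,b\in B_i\cup T_i}q_i\,p_{ia}p_{ib}\,\mathbb E[\psi_{ia}\psi_{ib}].\tag{4}$$

*Error.* We claim that each expectation in (4) is within $1/n$ of $1$. For $a\in B_i$, the exponential Markov inequality and (3) give
$$\Pr[\psi_{ia}=0]\le e^{-4\kappa}e^{(e-1)\kappa}\le n^{-2}.$$
There are three cases.

- If $a,b\in B_i$, the expectation lies in $[1-2n^{-2},1]$.
- If one lies in $B_i$ and the other in $T_i$, it lies in $[1-4n^{-2},1]$.
- If $a,b\in T_i$, it equals $\prod_{j\ne i:\,a,b\in T_j}(1-q_j)^{-1}$. This lies between $1$ and $(1-\eta_{ab})^{-1}\le1+1/n$.

As $n\ge4$, the claim follows. By Lemma 1 and (2),
$$\sum|w_{ab}|x_{ab}=2\sum w^+_{ab}x_{ab}-\operatorname{val}(z)\le4n\mu.$$
Consequently
$$64\,\mathbb E\,w(\mathcal P)\ge\operatorname{val}(z)-\frac1n\sum|w_{ab}|x_{ab}\ge\operatorname{val}(z)-4\mu.$$

*Derandomization.* Each $\psi_{ia}$ is a function of the number of active copies in a fixed set. Dynamic programming computes the joint distribution of two such counts, also after some of the $\xi_j$ have been fixed. We can therefore fix the $\xi_j$ one at a time without decreasing the conditional expected gain. We then fix the independent choices of the observations in the same way. ∎

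*Proof of Theorem 2.* Lemmas 3 and 4 give the runtime and the bound
$$\mathrm{OPT}/\kappa\le64\,w(\mathcal P)+6\mu\le70\max\{w(\mathcal P),\mu\}.$$

For a late-fusion input, the graph of positive-weight admissible pairs has degree less than $n$. Splitting a cluster into its components in this graph does not reduce its gain. So some optimal fusion has only connected clusters, and all connected admissible sets can be listed in time $n^{O(n)}L^{O(1)}$.

Take $\kappa=\lceil\ln n\rceil$ and solve one LP over the templates $(B,\emptyset)$ with $B$ connected. Weight $\kappa$ on each optimal cluster gives value $\mathrm{OPT}/\kappa$. Every packing on these templates has $\eta=0$. Lemma 4 now gives $\mathrm{OPT}/\kappa\le64\,w(\mathcal P)+4\mu$, and we again return the better of $\mathcal P$ and a matching. ∎

## Appendix B: The Logarithmic Lower Bound

A *Label Cover* instance consists of a bipartite graph, alphabets $\Sigma$ and $\Gamma$ for its left and right sides, and a map $\pi_{uv}:\Sigma\to\Gamma$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the $r$-fold repetition of the clause–variable game for 3SAT-5.

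**Proposition 2 ([20], [21], in the regular form of [16]).** *There is $\gamma>0$ such that the following holds for every fixed integer $r\ge1$. On instances with left degree $3^r$, right degree $5^r$, $|\Sigma|=7^r$ and $|\Gamma|=2^r$, it is NP-hard to distinguish:*

- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies at most a $2^{-\gamma r}$ fraction of the edges.*

Fix $r\ge20$ large enough that $2^{-\gamma r}\le r^{-3}$. Put $D=5^r$, $R=2^r$ and $\Delta=512^r$, and identify $\Gamma$ with $[R]$.

**A local test.** A sum of independent nonnegative variables with small means cannot have both a thin upper tail and large individual second moments.

**Lemma 5.** *Let $X_1,\dots,X_R\in[0,1]$ be independent, with sum $X$. If $\Pr[X>2]\le8^{-r}$, then*
$$\sum_j\mathbb EX_j^2\le\frac{48}r+r^2\sum_j(\mathbb EX_j)^2.$$

*Proof.* Condition on the first index at which the partial sum exceeds $2$. That partial sum is at most $3$. The sum of the later terms is independent of the conditioning and is stochastically dominated by $X$. Hence $\Pr[X>3s]\le8^{-r}\Pr[X>3(s-1)]$ for integers $s\ge1$, and so $\Pr[X>3s]\le8^{-rs}$. Since $e^{3/2}/8<0.6$,
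$$\mathbb Ee^{rX/2}\le\sum_{s\ge0}e^{3r(s+1)/2}\,8^{-rs}\le e^{3r}.$$

Call $j$ *light* if $\mathbb EX_j\le r^{-2}$. Then $r^2\mathbb EX_j^2\le1$, and so
$$\mathbb Ee^{rX_j/2}\ge1+\frac{r^2\mathbb EX_j^2}8\ge\exp\Big(\frac{r^2\mathbb EX_j^2}{16}\Big).$$
For every other $j$, the left side is at least $1$. Multiplying over $j$ gives $\sum_{j\text{ light}}\mathbb EX_j^2\le48/r$. Each remaining index satisfies $\mathbb EX_j^2\le\mathbb EX_j\le r^2(\mathbb EX_j)^2$. ∎

Only $2^{O(r)}$ linear constraints are needed to enforce this tail bound.

**Lemma 6.** *There is a family $\mathcal F$ of at most $160^r$ maps $h:[R]\to[D]$ with the following property. If $Z\in[0,1]^{D\times R}$ satisfies $\sum_jZ_{h(j),j}\le1$ for all $h\in\mathcal F$, then*
$$\frac1D\sum_{\ell,j}Z_{\ell j}^2\le\frac{48}r+r^2\sum_j\bar Z_j^2,\qquad\text{where }\bar Z_j=\frac1D\sum_\ell Z_{\ell j}.$$

*Proof.* Say that $h$ *rejects* $Z$ if $\sum_jZ_{h(j),j}>1$. There are $(R+1)^{DR}<\exp(20^r)$ *grid matrices*, meaning those with entries in $\{0,1/R,\dots,1\}$. Draw $160^r$ independent uniform maps. A grid matrix that is rejected by more than an $8^{-r}$ fraction of all maps escapes all the draws with probability at most $\exp(-20^r)$. By a union bound, some outcome $\mathcal F$ rejects every such grid matrix.

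Given $Z$ as in the statement, round it down to a grid matrix $Z'$. No member of $\mathcal F$ rejects $Z'$, so a uniform $h$ rejects $Z'$ with probability at most $8^{-r}$. Rounding changes each sum by at most $1$. Therefore $\Pr_h[\sum_jZ_{h(j),j}>2]\le8^{-r}$. Apply Lemma 5 to the independent variables $X_j=Z_{h(j),j}$. ∎

The family $\mathcal F$ depends only on the constant $r$, so it can be built into a deterministic reduction.

**A packing problem.** Take an instance from Proposition 2 with $N$ left vertices. Let $\mathcal I$ be the set of pairs $(u,\sigma)$, where $u$ is a left vertex and $\sigma\in\Sigma$. Define an indexed family $\mathcal G$ of subsets of $\mathcal I$ as follows.

- For each left vertex $u$, include $\{u\}\times\Sigma$.
- For each right vertex $v$, with neighbors $u_1,\dots,u_D$, and each $h\in\mathcal F$, include
$$g_{v,h}=\{(u_\ell,\sigma):h(\pi_{u_\ell v}(\sigma))=\ell\}.$$

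Discard any empty sets. Each set has size at most $35^r\le\Delta$. Each element $i$ lies in $k_i$ sets, where $1\le k_i\le1+480^r\le\Delta$. It follows that $|\mathcal I|+|\mathcal G|\le2\Delta^2N$. Let
$$\nu=\max\Big\{\|y\|_2^2:\ y\in\mathbb R_+^{\mathcal I},\ \sum_{i\in g}y_i\le1\text{ for all }g\in\mathcal G\Big\}.$$

**Lemma 7.** *In the YES case, some $J\subseteq\mathcal I$ of size $N$ meets each $g\in\mathcal G$ at most once. In the NO case, $\nu\le49N/r$.*

*Proof.* In the YES case, let $J$ consist of the left vertices paired with their labels in a satisfying labeling. It meets each $\{u\}\times\Sigma$ once. If $v$ has label $j$, the only element of $J$ in $g_{v,h}$ is the one belonging to $u_{h(j)}$.

In the NO case, take a feasible $y$. For each right vertex $v$, put
$$Z^v_{\ell j}=\sum_{\sigma:\,\pi_{u_\ell v}(\sigma)=j}y_{(u_\ell,\sigma)}.$$
Each row of $Z^v$ sums to at most $1$. The constraint for $g_{v,h}$ says that $\sum_jZ^v_{h(j),j}\le1$. Nonnegativity gives $\sum_\sigma y_{(u_\ell,\sigma)}^2\le\sum_j(Z^v_{\ell j})^2$. Apply Lemma 6 and average over $v$. By biregularity,
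$$\frac{\|y\|_2^2}N\le\frac{48}r+r^2\,\mathbb E_v\sum_j(\bar Z_j^v)^2.$$

Now label all vertices independently. Give $u$ the label $\sigma$ with probability $y_{(u,\sigma)}$, give $v$ the label $j$ with probability $\bar Z^v_j$, and assign any leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_v\sum_j(\bar Z^v_j)^2$. This quantity is therefore at most $2^{-\gamma r}\le r^{-3}$. ∎

**Signed weights.** Call the members of the disjoint union $\mathcal I\sqcup\mathcal G$ *types*. Define a symmetric matrix $W$ on types by
$$W_{ii}=\tfrac14-k_i,\qquad W_{gg}=-1,\qquad W_{ig}=1\ \ (i\in g),\qquad W_{gg'}=0\ \ (g\ne g',\ g\cap g'\ne\emptyset).$$
Set every other entry to $-2\Delta$, and write $Q(x)=x^\top Wx$.

The *star* of $i\in\mathcal I$ consists of $i$ and the $k_i$ sets that contain it. Its indicator vector has
$$Q=(\tfrac14-k_i)+2k_i-k_i=\tfrac14.\tag{5}$$
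The next lemma bounds the total value of any way of dividing the types among clusters.

**Lemma 8.** *If nonnegative vectors $x^1,\dots,x^p$ satisfy $\sum_\ell x^\ell\le\mathbf 1$ coordinatewise, then $\sum_\ell Q(x^\ell)\le\nu$.*

*Proof.* Consider one vector $x\ge0$. Let $s_g=\sum_{i\in g}x_i$, and let $i^*$ maximize $x_i$ over $\mathcal I$. Sums over $i\ne i'$ below range over ordered pairs in $\mathcal I$. Dropping nonpositive terms gives
$$Q(x)\le\sum_i(\tfrac14-k_i)x_i^2-2\Delta\sum_{i\ne i'}x_ix_{i'}+\sum_g\big(s_g^2-(x_g-s_g)^2\big).$$
Two elements share at most $\Delta$ sets, so
$$\sum_gs_g^2\le\sum_ik_ix_i^2+\Delta\sum_{i\ne i'}x_ix_{i'}.$$
Also $\sum_{i\ne i^*}x_i^2\le x_{i^*}\sum_{i\ne i^*}x_i\le\sum_{i\ne i'}x_ix_{i'}$. Together, these give
$$Q(x)\le\tfrac14x_{i^*}^2-\sum_g(x_g-s_g)^2.\tag{6}$$
If $Q(x)>0$, it follows that every $g\ni i^*$ satisfies
$$x_g\ge s_g-\tfrac12x_{i^*}\ge\tfrac12x_{i^*}.\tag{7}$$

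Assign each $x^\ell$ with $Q(x^\ell)>0$ to its index $i^*$. Let $y_i$ be the sum of $x^\ell_i/2$ over the vectors assigned to $i$. By (7), $\sum_{i\in g}y_i\le\sum_\ell x^\ell_g\le1$, so $y$ is feasible. By (6), $\sum_\ell Q(x^\ell)\le\sum_iy_i^2\le\nu$. ∎

**Binary affinities.** Let $q=16\Delta$, which is a power of two, and let $M=q^{13}$. The observations are the pairs $(\alpha,e)$, where $\alpha$ is a type and $e\in\mathbb F_q^{13}$. Thus $m\le2\Delta^2NM$.

Each number $W_{\alpha\beta}/(2\Delta)$ lies in $[-1,1]$ and is a multiple of $2/q$. Choose a function $f_{\alpha\beta}=f_{\beta\alpha}:\mathbb F_q\to\{-1,1\}$ with this mean. Define the symmetric matrix
$$K_{(\alpha,e),(\beta,e')}=f_{\alpha\beta}(e\cdot e').$$
Set $S_{aa}=1$, and $S_{ab}=(1+K_{ab})/2$ for $a\ne b$. Then $w_{ab}=K_{ab}$.

Say that types $\alpha,\beta$ *interact* if $W_{\alpha\beta}\ne-2\Delta$. Each type interacts with at most $2\Delta^2$ types, including itself. All affinities between noninteracting types are zero. Greedily color the types with $4\Delta^4$ colors so that distinct types within distance two in the interaction graph get different colors. Place $(\alpha,e)$ in the view $(\operatorname{color}(\alpha),e)$. The number of views is
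$$n_r=4\Delta^4M=2^{153r+54}.$$
Distinct observations in one view have distinct types, and no type interacts with two of these types. Hence $S$ is a late-fusion input.

For a set $C$ of observations, let $x^C_\alpha$ be the fraction of the $M$ observations of type $\alpha$ that belong to $C$.

**Lemma 9.** *Every family $\mathcal C$ of disjoint sets of observations, admissible or not, satisfies*
$$\Big|\frac{4\Delta}{M^2}\sum_{C\in\mathcal C}w(C)-\sum_{C\in\mathcal C}Q(x^C)\Big|\le\frac Nr.$$

*Proof.* Obtain $\mathcal E$ from $K$ by subtracting $W_{\alpha\beta}/(2\Delta)$ from every entry of block $(\alpha,\beta)$. Expanding $f_{\alpha\beta}$ in additive characters of $\mathbb F_q$ gives
$$\mathcal E_{\alpha\beta}=\sum_{\chi\ne1}\hat f_{\alpha\beta}(\chi)\,\big[\chi(e\cdot e')\big]_{e,e'}.$$
Each bracketed matrix has entries $\pm1$ and orthogonal rows, so its operator norm is $\sqrt M$. Parseval and Cauchy–Schwarz give $\sum_\chi|\hat f_{\alpha\beta}(\chi)|\le\sqrt q$. Thus every block has norm at most $\sqrt{qM}$. Blocks between noninteracting types vanish, so $\|\mathcal E\|\le2\Delta^2\sqrt{qM}$.

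Since $2w(C)=\mathbf 1_C^\top K\mathbf 1_C-\sum_{a\in C}K_{aa}$, we obtain
$$\Big|2w(C)-\frac{M^2}{2\Delta}Q(x^C)\Big|\le(\|\mathcal E\|+1)|C|\le3\Delta^2\sqrt{qM}\,|C|.$$
Sum over $\mathcal C$, use $m\le2\Delta^2NM$, and multiply by $2\Delta/M^2$. The resulting error is at most $12\Delta^5q^{-6}N\le N/q\le N/r$. ∎

*Proof of Theorem 3 and Corollary 1.* For fixed $r$, the construction takes polynomial time.

In the YES case, the stars of the $N$ elements of $J$ are disjoint. For each of them, form a cluster from all observations whose types lie in the star. Any two types in a star interact, so they have different colors and the cluster is admissible. Leave the other observations as singletons. By (5) and Lemma 9, applied to the $N$ star clusters,
$$\frac{4\Delta}{M^2}\,\mathrm{OPT}\ge\frac N4-\frac Nr\ge\frac N5.$$
In the NO case, Lemmas 7–9 show that every partition $\mathcal P$ satisfies
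$$\frac{4\Delta}{M^2}\,w(\mathcal P)\le\nu+\frac Nr\le\frac{50N}r.$$
Any ratio below $r/250$ therefore distinguishes the two cases. Given a large $n$, take $r=\lfloor(\log_2n-54)/153\rfloor$, so that $n_r\le n$. This proves Theorem 3.

For Corollary 1, regard the observations as agents with valuations $w_{ab}\in\{-1,1\}$. The welfare of a partition is $2w(\mathcal P)$. The NO bound holds for all partitions, and $r$ can be any large constant. ∎

## Appendix C: The Runtime Lower Bound

Gap-ETH, as stated in [19], asserts the following for some $\delta_0,\varepsilon>0$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, no bounded-error algorithm running in time $O(2^{\delta_0N})$ can distinguish whether it is satisfiable or whether every assignment satisfies less than a $1-\varepsilon$ fraction of its clauses. It implies $\mathrm P\ne\mathrm{NP}$. Write $\omega(G)$ for the clique number of a graph $G$.

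**Proposition 3 ([19, Sec. 5.1]).** *Under Gap-ETH, there are $\delta,k_0>0$ such that, for all fixed integers $k'\ge k\ge k_0$, no algorithm distinguishes $\omega(G)\ge k'$ from $\omega(G)<k$ in time $O(|V(G)|^{\delta k})$.*

*Proof of Proposition 1.* We distribute the construction of [7] over $n$ views. The first view contains a single observation $o$. Each other view contains a copy of $V(G)$. Give $o$ affinity $1$ with every observation. Give copies of adjacent vertices in different views affinity $1/2$. All remaining pairs have affinity $0$. For fixed $n$, the input length is $O(|V(G)|^2)$.

Only the cluster containing $o$ can have positive gain. If it has $s$ other members, among which $b$ pairs have weight $-1$, its gain is $s-b$. Deleting an endpoint of each such pair leaves a copy of a clique of size at least $s-b$. Conversely, a clique of size $s\le n-1$ can be spread over distinct views and joined to $o$, for a gain of $s$. Hence
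$$\mathrm{OPT}=\min\{\omega(G),n-1\}.$$

Let $k=\lceil\max\{k_0,2t/\delta\}\rceil=O(t)$. Suppose an algorithm has exponent $t$ and ratio $\rho\le(n-1)/k$. Then $n-1\ge k$. The algorithm returns gain at least $k$ when $\omega(G)\ge n-1$, and gain less than $k$ when $\omega(G)<k$. It runs in time $O(|V(G)|^{2t})$, contradicting Proposition 3. Thus $\rho>(n-1)/k=\Omega(n/t)$. ∎

*Proof of Theorem 1.* Let $c_0$ be an absolute constant such that the exponent of $L$ in the runtime of Algorithm 1 is at most $c_0n/\kappa$. Choose $t_0\ge\max\{4,c_0\}$ large enough that Theorem 3 applies to all $n\ge t_0$.

For part 1, apply Theorem 2 with $\kappa=\lceil\max\{c_0n/t,\ln n\}\rceil\le n$.

For part 2, Theorem 3 and Proposition 1 show that the ratio is both $\Omega(\log n)$ and $\Omega(n/t)$. It is therefore $\Omega(n/t+\log n)$. ∎
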